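# A FINITENESS THEOREM FOR THE SELF-LEARNING ACCELERATED PERCEPTRON

Claude

*Autonomous unpublished manuscript*

**Abstract.** In self-learning mode the accelerated perceptron labels each object by its own decision and corrects its weights at every step. We ask how many times it can change its mind when $m$ objects are presented cyclically in a fixed order. If the lengths of the feature vectors lie between $r>0$ and $R$, the labels change at most $(mR/2r)^2$ times. This holds in every dimension, for all initial weights, and without a separability or margin assumption. In the worst case the bound is attained up to a constant factor, from zero initial weights, whenever $R/r$ is at most a fixed power of $m$. For unit vectors four dimensions suffice. When lengths and dimension are unrestricted, the worst case is $2^{\Theta(m)}$.

## 1. Introduction

A linear decision rule with weight vector $W$ assigns an object $X$ to one of two classes according to the sign of the scalar product $(W,X)$. When the true classes are unknown, the rule may be trained on its own decisions. The *accelerated perceptron* of Zuev and Ivanov [10, 11] does this by the recursion

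$$s_k=\operatorname{sgn}(W_k,X_k),\qquad W_{k+1}=W_k+s_kX_k. \tag{1}$$

We call $s_k$ a *label*. If $(W_k,X_k)=0$, either label $\pm1$ may be chosen. (The supervised methods studied under a similar name in [9] are different algorithms.)

Let the training set consist of nonzero vectors $X_1,\dots,X_m$, presented cyclically, so that $X_{k+m}=X_k$. One round of $m$ steps is a *pass*. Put $r=\min|X_i|$ and $R=\max|X_i|$. Since the weights are corrected forever, the natural quantity to count is the number of *revisions*. These are the steps $k>m$ with $s_k\ne s_{k-m}$, at which an object is transferred to the other class.

Is this number always finite, and how large can it be? We show that it is finite, and that its worst case is governed by $m$ and $R/r$.

## 2. Earlier finiteness results

By Novikoff's theorem [7], the classical perceptron started from zero makes at most $(R/\gamma)^2$ corrections on a set separable with margin $\gamma$. For rule (1), stabilization with probability 1 is stated in [10, Theorem 2] for random votes of independent classifiers, without a count of the changes. The batch iteration $W\mapsto\sum_i\operatorname{sgn}(W,X_i)X_i$ is Kwak's method for $L_1$ principal components [5]. It increases an objective that takes finitely many values, and, unlike (1), it forgets all earlier passes. We know of no earlier bound on the number of revisions in (1).

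Our proofs draw on three known ideas:

1. In alternating fictitious play, a player switches only to a strategy that does at least as well against the opponent's latest move (see Berger [1]). Lemma 1 contains an analogue of this.
2. Changes in a symmetric threshold network can be counted by a quadratic energy [2, 4].
3. Long runs of local methods can be produced by a chain of devices, each driving the next one several times [3, 6, 8].

For our lower bound the interactions must form a Gram matrix, and each link of the chain may lose only a constant factor against the upper bound. Most of the paper is devoted to this construction.

## 3. Self-learning on a cyclic training set

The following notions are adapted from [10] to a finite training set.

**Definition 1** *The moment of a labelling $\sigma\in\{-1,1\}^m$ is $M(\sigma)=\sum_i\sigma_iX_i$.*

**Definition 2** *A labelling is stable if $\sigma_i(M(\sigma),X_i)>0$ for all $i$, and weakly stable if all these numbers are nonnegative.*

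**Theorem 1** *For cyclic presentation and any initial vector, the number of revisions is at most*

$$\frac{\max_\sigma|M(\sigma)|^2}{4r^2}\le\Big(\frac{mR}{2r}\Big)^2,$$

*and is less than $2^{m-1}$. The final labelling $\sigma$ is weakly stable. If no $X_i$ is orthogonal to $M(\sigma)$, it is stable, and $\operatorname{sgn}(W_k,X_i)=\sigma_i$ for all $i$ and all large $k$.*

**Theorem 2** *There is an absolute constant $D$ with the following property. Let $N,q$ be positive multiples of 3 and let $L\ge0$ be an integer. There is an ordered training set of at most $D(N+Lq)$ vectors in $\mathbb R^{2L+5}$, with $R/r\le2(400q)^{L/2}$, on which rule (1) started from $W_1=0$ makes at least*

$$N^2(q/3)^L$$

*revisions, however ties are broken. For $L=0$ the vectors can be taken to be unit vectors in $\mathbb R^4$.*

Repeated vectors are allowed. Let $K(m,\rho)$ be the largest number of revisions from $W_1=0$ over training sets of at most $m$ vectors with $R/r\le\rho$, in any dimension.

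**Theorem 3** *(a) For every $\theta\ge0$ there is $c>0$ such that, for all large $m$ and $1\le\rho\le m^\theta$,*

$$c\,(m\rho)^2\le K(m,\rho)\le\tfrac14(m\rho)^2.$$

*The lower bound is attained in a dimension depending only on $\theta$.*

*(b) For every $\varepsilon\in(0,1]$ there is $c>0$ such that $K(m,\rho)\ge c\,m^2\rho^{2-\varepsilon}$ for all large $m$ and $1\le\rho\le2^{cm}$. In particular, $K(m,\infty)=2^{\Theta(m)}$.*

## 4. Growth of the moment

We shall need a slightly more general process. Give each object a *threshold* $t_i\in[-\infty,+\infty]$, extended periodically, and use the label $s_k=\operatorname{sgn}((W_k,X_k)-t_k)$ in the correction (1). An object with threshold $-\infty$ always gets $+1$, and one with threshold $+\infty$ always gets $-1$.

Before step $k>m$, the *current labelling* consists of $s_{k-m},\dots,s_{k-1}$. Its moment is

$$M_k=W_k-W_{k-m}.$$

Call $X_i$ *loose* in a labelling $\sigma$ if $\sigma_i(M(\sigma),X_i)\le0$.

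**Lemma 1** *For any thresholds and initial vector:*

*(a) only a loose object can be revised, and a revision of $X_i$ increases the squared length of the moment by at least $4|X_i|^2$;*

*(b) there are finitely many revisions, and the final labelling satisfies $\sigma_i(M(\sigma),X_i)\ge0$ whenever $t_i$ is finite.*

*Proof.* If $s_k=s_{k-m}$, then $M_{k+1}=M_k$. Otherwise $t_k$ is finite and

$$s_k\big((W_k,X_k)-t_k\big)\ge0\ge s_k\big((W_{k-m},X_k)-t_k\big).$$

Subtraction gives $s_k(M_k,X_k)\ge0$. The current label of $X_k$ is $-s_k$, so $X_k$ is loose. Moreover,

$$|M_{k+1}|^2=|M_k+2s_kX_k|^2\ge|M_k|^2+4|X_k|^2.$$

This proves (a), and also finiteness, since there are finitely many labellings. After the last revision, $(W,X_i)$ changes by $(M(\sigma),X_i)$ between successive presentations of $X_i$. If $t_i$ were finite and $\sigma_i(M(\sigma),X_i)<0$, another revision would follow. ∎

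*Proof of Theorem 1.* Take all thresholds equal to zero. The first bound follows from Lemma 1(a) and $|M(\sigma)|\le mR$. The second follows because $|M(\sigma)|$ takes at most $2^{m-1}$ values. Weak stability is Lemma 1(b). Finally, $W_k=(k/m)M(\sigma)+O(1)$, which gives the last assertion. ∎

The fixed order is essential. Take $A_\pm=(\pm\frac35,\frac45)$, $X=(1,0)$ and $W_1=(-\frac12,1)$. Present $A_+,X,A_-$ in odd passes and $A_-,X,A_+$ in even passes. The vectors $A_\pm$ always get $+1$, the first coordinate of $W$ cycles through $-0.5,\ 0.1,\ 1.1,\ 0.5,\ -0.1,\ -1.1$, and the label of $X$ alternates forever. Regarded as one cyclic list of six objects, this example also shows that the final labelling may be only weakly stable.

## 5. Training sets with many revisions

By Lemma 1, a long run must consist mostly of revisions of vectors almost orthogonal to the moment. We obtain them by moving the moment back and forth along circular arcs.

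### 5.1. A slider

Let $\nu\ge3$ and $\alpha=1/(4\nu)$, and let $e,e'$ be orthonormal. Put

$$P_i=\frac{e\sin((2i-\nu)\alpha)+e'\cos((2i-\nu)\alpha)}{\sin\alpha}\quad(0\le i\le\nu),\qquad U_j=\frac{P_j-P_{j-1}}2\quad(1\le j\le\nu).$$

Thus $U_j=e\cos((2j-1-\nu)\alpha)-e'\sin((2j-1-\nu)\alpha)$. These are unit vectors with positive pairwise scalar products. We call them a *slider* of size $\nu$. With $u_j=(U_j,e)$ and $x_i=(P_i,e)$ we have

$$0.96<u_j\le1,\qquad x_j-x_{j-1}=2u_j,\qquad -x_0=x_\nu\le\nu,\qquad |P_i|<4.1\nu.$$

Also $(P_i,U_j)=\sin((2i-2j+1)\alpha)/\sin\alpha$. Since $\sin3\alpha/\sin\alpha>2.9$,

$$(P_i,U_j)\ \begin{cases}>2.9,&j<i,\\ =1,&j=i,\\ =-1,&j=i+1,\\ <-2.9,&j>i+1.\end{cases} \tag{2}$$

### 5.2. A chain of sliders

Fix $N,q,L$ as in Theorem 2 and set

$$p=2N+Lq,\qquad H=100p,\qquad \kappa=\frac1{400q},\qquad r_l=\kappa^{l/2}.$$

Let $E$ have the orthonormal basis $e_0,e_0',\dots,e_L,e_L',h,b$. In the plane of $e_l,e_l'$ take a slider of size $\nu_l$, where $\nu_0=N$ and $\nu_l=q$ for $l\ge1$. We call it *level* $l$ and attach the index $l$ to its data. Write $a$ for the number $x_q$ of a slider of size $q$.

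Let $\varphi$ have period 6, with

$$(\varphi(0),\dots,\varphi(5))=\big(-\tfrac52,-\tfrac32,\tfrac32,\tfrac52,\tfrac32,-\tfrac32\big),$$

and put $\delta_j=(\varphi(j)-\varphi(j-1))/2$. For $l<L$ define

$$\beta_{lj}=\chi_j\Big(\tfrac32u_{lj}-1+\tfrac\kappa2(a+1)\Big),$$

where $\chi_j=-1,\,1,\,0$ for $j\equiv0,\,1,\,2\pmod3$ respectively. The expression in parentheses lies between $0.44$ and $0.502$.

The construction uses the following $p$ vectors:

$$X_{lj}=r_lU_{lj}+r_{l+1}\delta_je_{l+1}+\frac{r_l^2\beta_{lj}}H\,b\quad(l<L),\qquad X_{Lj}=r_LU_{Lj},$$

$$Z_\tau=\tfrac32(-1)^{\tau-1}e_0+\tfrac{\sqrt7}2h\quad(1\le\tau\le N).$$

The $Z_\tau$ have length 2 and are called *switches*. Each switch will send level 0 to its opposite end. Every three steps of a level will do the same to the next level, and the terms $\beta_{lj}$ will make it wait until the next level has arrived.

A *state* $(\tau;i_0,\dots,i_L)$ gives the label $+1$ to $Z_1,\dots,Z_\tau$ and to the $X_{lj}$ with $j\le i_l$, and gives $-1$ to the others. We call $i_l$ the *position* of level $l$. Put

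$$F_0=\tfrac32(-1)^{\tau-1},\qquad F_l=\varphi(i_{l-1})\quad(l\ge1).$$

In Section 5.3 we add vectors with constant labels so that the state $(0;0,\dots,0)$ has moment

$$M^0=P_{00}-\tfrac32e_0+\sum_{l=1}^Lr_l\big(P_{l0}-\tfrac52e_l\big)+Hb+Sh,$$

where $S\ge1000p$. The moment of an arbitrary state is then

$$M=\sum_{l=0}^Lr_l\big(P_{l,i_l}+F_le_l\big)+(1+\eta)Hb+(S+\sqrt7\,\tau)h. \tag{3}$$

Here $|\eta|\le2p/H^2<\kappa/10$ if $L\ge1$. If $L=0$, we omit the coordinate $b$ altogether. The part of (3) orthogonal to $h$ has length at most $110p$. Hence we can choose $S\in[1000p,1000p+3]$ so that $|M^0|/2$ is an integer.

The *target* of level $l$ is position $\nu_l$ if $F_l>0$ and position $0$ if $F_l<0$. A state is *admissible* if every level with $|F_l|=5/2$ is at its target. In the state $(0;0,\dots,0)$ all levels are at their targets.

**Lemma 2** *In an admissible state:*

*(a) $M$ has a positive scalar product with every switch and with $M^0$;*

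*(b) $X_{lj}$ is loose exactly when its revision moves level $l$ one position towards its target and, in the case where $l<L$ and the new position is divisible by 3, level $l+1$ is at its target; moreover $(M,X_{lj})\ne0$;*

*(c) revising a loose $X_{lj}$, or giving $+1$ to the next switch, produces an admissible state.*

*Proof.* Part (a) holds because the $h$-coordinate of $M$ is at least $1000p$ and the rest has length at most $110p$.

For (b), put $i=i_l$ and $d=\operatorname{sgn}F_l$. By (3),

$$\Phi:=\frac{(M,X_{lj})}{r_l^2}=(P_{li},U_{lj})+F_lu_{lj}+\kappa\delta_j\big(x+\varphi(i)\big)+(1+\eta)\beta_{lj},$$

where $x=x_{l+1,i_{l+1}}$. The last two terms are absent for $l=L$. Otherwise their absolute values are less than $0.01$ and $0.51$.

If $X_{lj}$ has label $d$, then (2) gives $d\Phi>1+1.44-0.52>0$, so it is not loose. This covers every vector of a level that is at its target.

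Suppose the level is not at its target. Then $|F_l|=3/2$. The vector whose revision moves it to $i+d$ has index $j=\max(i,i+d)$. Every other vector with label $-d$ satisfies $d\Phi<-2.9+1.5+0.52<0$ and is not loose.

It remains to treat $j=\max(i,i+d)$. This vector is loose when $d\Phi\ge0$. If $l=L$, then $d\Phi>-1+1.44>0$. If $l<L$ and $3\nmid i+d$, then $d\beta_{lj}\ge0$, so $d\Phi>-1+1.44-0.01>0$.

Finally, let $l<L$ and $3\mid i+d$, and put $\omega=\operatorname{sgn}\varphi(i)$. Then $\varphi(i)=\frac32\omega$, $d\delta_j=\frac12\omega$ and $d\chi_j=-1$. Substitution gives

$$d\Phi=\tfrac\kappa2\big(\omega x-a+\tfrac12\big)+d\eta\beta_{lj}.$$

If level $l+1$ is at its target, then $\omega x=a$ and $d\Phi>\kappa/4-\kappa/10>0$. Otherwise $\omega x<a-1.92$ and $d\Phi<0$. This proves (b).

For (c), a switch changes only the sign of $F_0$, and $|F_0|=3/2$. A moving level $l$ has $|F_l|=3/2$, and its move changes only $F_{l+1}$. If $|F_{l+1}|$ becomes $5/2$, its sign is unchanged, and level $l+1$ is at its target by (b). ∎

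### 5.3. A run with thresholds

List the $X_{lj}$ and the switches in any order as $V_1,\dots,V_p$. Put

$$v=h+\tfrac12\sum_lr_le_l,\qquad C=\tfrac12M^0,\qquad B_1=C-Sv,\qquad B_2=Sv+\sum_iV_i.$$

Present $B_1,C,V_1,\dots,V_p,B_2$ cyclically from $W_1=0$, with threshold $-\infty$ for $B_1,C,B_2$. When every $V_i$ has label $-1$, the moment is $2C=M^0$, as required above.

**Lemma 3** *The $V_i$ can be given finite positive thresholds $t_i$ such that no tie occurs, the first pass labels every $V_i$ by $-1$, every current labelling is an admissible state, and there are at least $N^2(q/3)^L$ revisions.*

*Proof.* All possible weight vectors lie in a countable set. Choosing every finite threshold outside the countable set of possible scalar products therefore excludes ties.

Give the $X_{lj}$ positive thresholds so large that the first pass labels them by $-1$. For the moment give all switches the threshold $+\infty$. By Lemmas 1 and 2, the run stays in the state $(0;0,\dots,0)$.

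Suppose finite thresholds have been chosen for $Z_1,\dots,Z_{\tau-1}$, and the run passes through admissible states to a final state in which these switches are positive and all levels are at their targets. Take a step $k$ later than both the first pass and the last revision. Lower the threshold of $Z_\tau$ to a finite positive number exceeding $(W_j,Z_\tau)$ for all $j\le k$.

The new run agrees with the old one until $Z_\tau$ is revised. This cannot happen by step $k$, and it must happen eventually by Lemmas 1(b) and 2(a). Afterwards no switch returns to $-1$, and all states are admissible, by Lemmas 1(a) and 2. In the final state all levels are at their targets. Otherwise, apply Lemma 2(b) to the last level not at its target. It gives a vector whose label is opposite to the sign of its nonzero scalar product with $M$, contrary to Lemma 1(b).

After $N$ such choices, level 0 travels from one end to the other $N$ times. During each journey, level $l$ visits all the positions $0,3,6,\dots,\nu_l$ in order or in reverse order. If $l<L$, admissibility puts level $l+1$ at alternating ends at these moments. So level $l+1$ makes at least $\nu_l/3$ journeys for each journey of level $l$. A journey of level $L$ takes at least $\nu_L$ revisions, and the total is at least

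$$N\,\nu_L\prod_{l<L}\frac{\nu_l}3=N^2(q/3)^L.\qquad∎$$

### 5.4. Removing the thresholds

*Proof of Theorem 2.* We add one coordinate, in which the algorithm builds up the thresholds by itself during a long period without revisions.

Two inequalities are needed. From the definitions, $(v,X_{lj})>0.47r_l^2$ and $(v,Z_\tau)>0.57$, while $|(V_i,X_{lj})|\le2r_l^2$ and $|(V_i,Z_\tau)|\le4$. Thus $|(V_j,V_i)|<8(v,V_i)$ for all $i,j$. Since $S>8p$,

$$\Big(B_1-C-\sum_{j<i}V_j,\ V_i\Big)<0. \tag{4}$$

Also $|C|^2<0.26S^2$ and $(v,C)>0.4S$, so

$$t_0:=(B_1,C)<0. \tag{5}$$

Let $g$ be a unit vector orthogonal to $E$ and let $\lambda>0$ be small. Let $V_i'$ be the positive multiple of $V_i-\lambda t_ig$ with length $|V_i|$. Let $C'$ be the positive multiple of $C-\lambda t_0g$ with length $|C|$. Let $B_2'$ be the projection of $C'+\sum V_i'-B_1$ onto $E$, so that $B_2'=B_2+O(\lambda)$. Put

$$A_1=B_1+\Gamma_1g,\qquad A_2=B_2'+\Gamma_2g,$$

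where $\Gamma_1,\Gamma_2>0$ are chosen so that both vectors have length $\Gamma=\lceil10\max(|B_1|,|B_2|)\rceil$. Then $\Gamma_1,\Gamma_2>0.9\Gamma$ for small $\lambda$, and

$$A_1-C'-\sum_iV_i'+A_2=\mu g,\qquad \mu=\Gamma_1+\Gamma_2+O(\lambda).$$

Run rule (1), without thresholds, on $A_1,C',V_1',\dots,V_p',A_2$ from zero. We may assume that the first label is $+1$, since the other choice negates the run.

Suppose a pass begins at $W=wg$ with $w\ge0$. Then $A_1$ gets $+1$, and the label of $C'$ is the sign of $t_0(1-\lambda(w+\Gamma_1))$. If this label is $-1$, then every $V_i'$ gets $-1$. Indeed, by induction on $i$, its label is the sign of

$$\Big(B_1-C-\sum_{j<i}V_j,\ V_i\Big)-\lambda wt_i+O(\lambda),$$

where the error is uniform in $w$, and this is negative by (4). Next $A_2$ gets $+1$, because

$$\big((w+\mu)g-A_2,\ A_2\big)\ge\mu\Gamma_2-\Gamma^2>0.$$

The pass therefore ends at $(w+\mu)g$. By (5), this continues until $C'$ first gets $+1$, in a pass beginning at $w^*g$ with $\lambda w^*=1+O(\lambda)$. A tie for $C'$ does not affect this conclusion.

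Fix a number $T$ of passes containing all revisions of the run in Lemma 3, and denote the weights of that run by $\widetilde W$. We claim that, for small $\lambda$, the $T$ passes beginning at $w^*g$ reproduce its labels. As long as they do,

$$W=\widetilde W+(w^*+O(1))g+O(\lambda).$$

We check the next label in each case.

- The vectors $A_1,A_2$ get $+1$, because $w^*\to\infty$ as $\lambda\to0$.
- The label of $V_i'$ is the sign of $(\widetilde W,V_i)-t_i+O(\lambda)$. It is the required one, since Lemma 3 excludes ties.
- The vector $C'$ gets $+1$ in the first of these passes by definition. Later its label is the sign of $(\widetilde W,C)-t_0+O(\lambda)$. The number $(\widetilde W,C)-t_0$ is zero in the first pass and increases by $(M,C)>0$ from one pass to the next, so this label is $+1$ too.

The claim follows by induction over the finitely many steps.

Finally, a vector $X$ may be replaced by $j$ consecutive copies of $X/j$. All copies receive the label of the first, so the rest of the run is unchanged. In this way cut $A_1$, $A_2$, $C'$ and the modified switches, whose lengths are integers, into unit vectors. There are now $O(p)$ vectors, with an absolute implied constant, and their lengths lie between $r_L$ and $2$. The dimension is $2L+5$. For $L=0$ all lengths equal 1 and, as $b$ is omitted, the dimension is 4. ∎

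*Proof of Theorem 3.* The upper bounds are in Theorem 1. For the lower bounds take $N=3\lfloor m/(6D)\rfloor$, so that $DN\le m/2$.

(a) Put $L=\lceil4\theta\rceil+1$, and let $q$ be the largest positive multiple of 3 with $2(400q)^{L/2}\le\rho$. If there is none, then $\rho$ is bounded in terms of $\theta$, and the unit vectors of Theorem 2 suffice. Otherwise $q\le\sqrt m$, so $DLq\le m/2$ for large $m$. By maximality $\rho<2(800q)^{L/2}$, whence $(q/3)^L>\rho^2/(4\cdot2400^L)$. Apply Theorem 2.

(b) Fix a positive multiple $q$ of 3 with $q/3\ge(400q)^{1-\varepsilon/2}$. Take the largest $L\ge0$ with $2(400q)^{L/2}\le\rho$, or $L=0$ if $\rho<2$. Then $L\le\log_2\rho\le cm$, so $DLq\le m/2$ if $c$ is small. Also

$$(q/3)^L\ge\big(\rho^2/(1600q)\big)^{1-\varepsilon/2}.$$

Apply Theorem 2 again. The choice $\varepsilon=1$, $\rho=2^{cm}$ gives the exponential lower bound. ∎

## 6. The case of committee votes

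In the committee problem of [10], an object is described by the votes $Y\in\{-1,1\}^n$ of $n$ classifiers. All such vectors have the same length.

**Theorem 4** *On $m$ vote vectors presented cyclically, rule (1) makes at most $m^2/4$ revisions. If $m$ and $n$ are odd, the final labelling is stable. Conversely, there is an absolute $c>0$ such that, for every large $m$, some set of at most $m$ vote vectors, with a suitable $n$ and a suitable initial weight vector, gives at least $cm^2$ revisions.*

*Proof.* The first two statements follow from Theorem 1, since $(M,Y_i)$ is odd when $m$ and $n$ are odd.

For the converse, work first in the space with orthonormal basis $e,e',h$. Take a slider $U_1,\dots,U_N$ and $N$ groups of five switches. The switches of group $\tau$ equal $\frac45(-1)^{\tau-1}e+\frac35h$. Add one more vector $B$, always labelled $+1$, so that the moment is $P_0-4e+Sh$ when all other labels are $-1$. Choose $S\ge20N$, $S=O(N)$, so that $|B|$ is an integer, and cut $B$ into unit pieces. We obtain $O(N)$ unit vectors $V_i$. Write $M_V$ for their moment.

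Create a classifier at random as follows. It picks one of the three coordinates uniformly and then votes on the objects independently, its mean vote on object $i$ being that coordinate of $V_i$. For $n$ independent classifiers, the law of large numbers shows that $\frac3n(Y_i,Y_j)$ tends to $(V_i,V_j)$ for $i\ne j$. For $i=j$ it equals $(V_i,V_i)+2$. The limiting matrix is positive definite. Hence for large $n$ there are linearly independent vote vectors $Y_i$ whose moment $M_Y$ satisfies

$$\Big|\tfrac3n(M_Y,Y_i)-(M_V,V_i)\Big|<2.5 \tag{6}$$

for every labelling and every $i$.

For every switch $Z$ we have $(M_V,Z)\ge\frac35S-\frac45(9N+4)>2.5$. By (6), the corresponding vote vector always has a positive scalar product with $M_Y$.

Suppose exactly the first $\tau$ groups are positive, and $\tau$ is odd. If $U_j$ is the first slider vector with label $-1$, then positivity of the products $(U_i,U_j)$ gives

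$$(M_V,U_j)\ge(P_{j-1}+4e,\ U_j)>2.84.$$

By (6) and Lemma 1(b), such a labelling cannot be final in a run on the $Y_i$ with finite thresholds on the slider. So all slider labels end at $+1$. If $\tau$ is even, the same argument with the last positive label shows that they all end at $-1$.

Now give the pieces of $B$ the threshold $-\infty$, and lower the thresholds of the switches group by group, as in Lemma 3. Each group causes at least $N$ revisions, so there are at least $N^2$ within finitely many passes. The thresholds $-\infty$ can be replaced by finite numbers without changing these passes. By linear independence there is a vector $W_1$ with $(W_1,Y_i)=-t_i$ for all $i$. Rule (1) started from this vector has the same labels. It remains to take $N$ proportional to $m$. ∎

These theorems count revisions rather than passes. The waiting period in Section 5.4 shows that the time of the last revision has no bound in terms of $m$, even for unit vectors. They also concern a fixed order of presentation, and we have no corresponding bound for random order. For a fixed order they give a reason to normalize the features: bringing all objects to the same length lowers the worst-case number of revisions from exponential to quadratic in $m$.
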